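# How Fast Can Maximum a Posteriori Policy Optimisation Unlearn?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which learning curves Maximum a Posteriori Policy Optimisation (MPO) can produce when its critic, E-step and M-step are all exact. Let $\epsilon$ be the KL bound of the E-step. We show that every curve that moves by at most $c\,\epsilon^{3/2}$ per iteration occurs, to any prescribed accuracy, on a five-state problem with a separate Gaussian policy in each state. In particular the return can swing forever between nearly best and nearly worst, and the monotonic improvement guarantee published with MPO is false. The exponent is sharp: with on-policy state weights and any policy class, $n$ iterations lose at most $O(\sqrt\epsilon+n\epsilon^{3/2})$.

## 1 Introduction

Many reinforcement learning algorithms improve a policy by reweighting its actions and fitting a new policy to the result. Part of their appeal is their resemblance to Expectation Maximisation (EM), which never decreases its objective, however restricted the fitted model is.

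MPO (Abdolmaleki et al., 2018a) is a prominent example. It is derived as coordinate ascent in a policy $\pi$ and an auxiliary distribution $q$. Each E-step, however, discards the previous $q$, evaluates $\pi$, and makes one improvement step from there. This is described as a partial E-step, and Appendix A of that paper states that a gradient version still improves the EM objective monotonically.

In this paper we ask what the shortcut costs. How much return can exact MPO lose, and how quickly? An EM method with KL bound $\epsilon$ keeps its return within $O(\sqrt\epsilon)$ of a non-decreasing quantity, so it loses only $O(\sqrt\epsilon)$ over its whole run.

We find that MPO can lose essentially everything, however small $\epsilon$ is. With on-policy state weights, the fastest such collapse takes $\Theta(\epsilon^{-3/2})$ iterations. Below the corresponding speed, the learning curve can be prescribed for all time. Our construction has no critic error, no sampling noise and no parameters shared between states. It works for on-policy and replay weights alike, and it covers the published KL bounds.

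## 2 Background and Notation

### 2.1 Related Work

The EM view of policy search goes back to Dayan & Hinton (1997). Neal & Hinton (1998) showed that a partial E-step preserves monotonicity if it improves on the previous auxiliary distribution. When the M-step can represent $q$ exactly, MPO is policy mirror descent and improves the return at every step (Geist et al., 2019; Xiao, 2022).

The closest earlier work concerns the projection. Ghosh et al. (2020) prove monotonicity for weights linear in $Q$, and observe that non-linear weights followed by a KL projection can converge to a suboptimal policy. Chan et al. (2022) show that reducing the forward KL to a Boltzmann target can lower the return. Nenu et al. (2026) point out that EM monotonicity holds when the exponentiated signal is fixed, but that the argument does not chain across iterations when the critic is refitted. For that case they give a one-step bound. These results leave open whether one-step losses can accumulate indefinitely, and at what rate. The trust-region analysis of Kakade & Langford (2002) and Schulman et al. (2015) has an error of order $\epsilon$ per step.

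Oscillation is well known for policy iteration with an approximate critic (Bertsekas, 2011; Wagner, 2011). Nota & Thomas (2020) show that policy gradient with the wrong state weights is not a gradient method and can find the worst policy. Our construction uses neither cause.

### 2.2 Markov Decision Processes

We consider a Markov decision process (MDP) with finitely many states, a measurable action space, rewards $r(s,a)\in[0,1]$, discount $\gamma\in(0,1)$ and start distribution $\rho$. We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the usual value functions, and $d^\pi$ for the normalised discounted state distribution. The normalised return is
$$J(\pi)=(1-\gamma)\sum_s\rho(s)V^\pi(s)\in[0,1].$$
The performance difference identity (Kakade & Langford, 2002) reads
$$V^{\pi'}-V^\pi=(I-\gamma P^{\pi'})^{-1}\nu,\qquad J(\pi')-J(\pi)=\sum_s d^{\pi'}(s)\nu(s),\tag{1}$$
where $\nu(s)=\mathbb E_{a\sim\pi'(\cdot|s)}A^\pi(s,a)$. We abbreviate
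$$\mathrm{KL}_\mu(q\|\pi)=\sum_s\mu(s)\,\mathrm{KL}\big(q(\cdot|s)\,\|\,\pi(\cdot|s)\big).$$

## 3 The Learning Curves of MPO

### 3.1 E-Step and M-Step

Iteration $i$ uses a fully supported state distribution $\mu_i$, which may be any continuous function of the parameters of $\pi_0,\dots,\pi_i$. Examples are a fixed distribution, the on-policy choice $d^{\pi_i}$, and a replay mixture of $d^{\pi_0},\dots,d^{\pi_i}$.

The E-step is
$$q_i\in\arg\max_q\Big\{\sum_s\mu_i(s)\,\mathbb E_{q(\cdot|s)}Q^{\pi_i}(s,a)\ :\ \mathrm{KL}_{\mu_i}(q\|\pi_i)\le\epsilon\Big\}.\tag{2}$$
Its solution is $q_i\propto\pi_i\exp(Q^{\pi_i}/\eta)$, with the temperature $\eta>0$ that makes the constraint tight. If there is no such temperature, $q_i$ is greedy and we set $\eta=0$.

The M-step maximises $\sum_s\mu_i(s)\,\mathbb E_{q_i(\cdot|s)}\log\pi(a|s)$ over a trust region around $\pi_i$. By *Gaussian MPO* we mean the case $\pi(\cdot|s)=\mathcal N(m_s,v_s)$, with free parameters in each state. Its trust region bounds the mean and covariance parts of $\mathrm{KL}_{\mu_i}(\pi_i\|\pi)$ by $\epsilon_\mu$ and $\epsilon_\Sigma$. This is the published algorithm with exact expectations and an unrestricted policy network.

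### 3.2 Every Slow Curve Occurs

**Theorem 1.** *For every $\gamma\in(0,1)$ and $\delta\in(0,\frac12)$ there is $c>0$ with the following property. Let $\epsilon\in(0,1]$ and $\epsilon_\mu,\epsilon_\Sigma\ge\delta\epsilon^2$, and fix a rule for the weights $\mu_i$. Let $f_0,f_1,\ldots\in[\delta,1-\delta]$ be any sequence with*
$$|f_{i+1}-f_i|\le c\,\epsilon^{3/2}.$$
*Then there is an MDP with five states, actions in $\mathbb R$ and Lipschitz rewards in $[0,1]$ on which Gaussian MPO, started from $\mathcal N(0,1)$ in every state, satisfies*
$$\big|(1-\gamma)V^{\pi_i}(s)-f_i\big|\le\delta\sqrt\epsilon\qquad\text{for all }i\text{ and }s.$$

Any positive $\epsilon_\mu,\epsilon_\Sigma$ are covered by taking $\delta$ small. The published values $\epsilon=\epsilon_\mu=0.1$ and $\epsilon_\Sigma=10^{-4}$ are covered by every $\delta\le0.01$. The proof, in Appendix A, also applies if the E-step constraint is imposed separately in each state, or if the variance is fitted around the old mean as in Abdolmaleki et al. (2018b).

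The construction uses a reward component that the critic sees and the E-step does not. Suppose the reward contains a fast oscillation $\xi(a)=\sin Na$. A wide Gaussian averages $\xi$ to zero, whereas $q$ gives it a mean $b$ of order $\sqrt\epsilon$. A small extra reward $\phi(a)(b-\xi(a))$ then has no first-order effect on the fitted Gaussian, yet it adds $b\,\mathbb E_\pi\phi$ to the expected reward.

The state values can thus record where the policy currently is. The transitions turn this record into a wave in $Q^\pi$ whose crest always lies ahead of the policy. The mean follows the wave at a speed of order $\epsilon$, even down reward slopes of order $\sqrt\epsilon$. The product is the rate $\epsilon^{3/2}$.

### 3.3 No Faster Collapse Is Possible

The matching bound requires only that the M-step does not worsen the fit. It therefore covers every policy class and every M-step trust region.

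**Theorem 2.** *Let $\epsilon\in(0,1]$, $\mu_i=d^{\pi_i}$ and $\min_s\rho(s)\ge\rho_0>0$. Let $q_i$ be given by (2), and suppose that*
$$\mathrm{KL}_{\mu_i}(q_i\|\pi_{i+1})\le\mathrm{KL}_{\mu_i}(q_i\|\pi_i)\qquad\text{for all }i.$$
*Then, with $C$ depending only on $\gamma$ and $\rho_0$,*
$$J(\pi_n)\ge J(\pi_0)-C\sqrt\epsilon-Cn\,\epsilon^{3/2}\qquad\text{for all }n.$$

Fix $\gamma$, and consider on-policy Gaussian MPO over all five-state MDPs with uniform start. By Theorems 1 and 2, the least number of iterations in which $J$ can fall by $\frac12$ is $\Theta(\epsilon^{-3/2})$ as $\epsilon\to0$.

Theorem 2 cannot be obtained by summing a worst-case one-step bound on $J$, because a single step can lose order $\epsilon$. Take one state with rewards $(0,\frac12,1)$, and $\pi=(p/2,p/2,1-p)$ with $1-p=e^{-\epsilon}$. The E-step is greedy, and $\pi'=(p,0,1-p)$ fits it equally well while losing $p/4$. The proof in Appendix B uses a potential instead.

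### 3.4 The Monotonic Improvement Guarantee

Appendix A of Abdolmaleki et al. (2018a) treats a fixed temperature $\alpha$, so that $q_i\propto\pi_{\theta_i}\exp(Q^{\pi_{\theta_i}}/\alpha)$, together with the gradient M-step
$$\theta_{i+1}=\theta_i-\frac{\beta}{1-\gamma}\,\nabla_\theta\,\mathrm{KL}_{d^{\pi_i}}(q_i\|\pi_\theta)\big|_{\theta=\theta_i}.\tag{3}$$
Let $\mathcal J_i$ be the discounted value of $q_i$ for the reward $r-\alpha\log(q_i/\pi_{\theta_i})$. Proposition 3 of that paper asserts that $\mathcal J_i$ is non-decreasing for sufficiently small steps.

**Proposition 1.** *Fix $\gamma\in(0,1)$ and $\delta\in(0,\frac14)$. For every sufficiently large $\alpha$ there is a five-state MDP on which (3), with $\pi_\theta(\cdot|s)=\mathcal N(m,v)$, $\theta=(m,v)$ and $\theta_0=(0,1)$, satisfies*
$$\limsup_i\,(1-\gamma)\mathcal J_i\ge1-2\delta,\qquad\liminf_i\,(1-\gamma)\mathcal J_i\le2\delta$$
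*for every step size $0<\beta\le1-\gamma$.*

The assertion is therefore false. Step 3 of its proof computes the regularised value of $q_i$ with the transition matrix of $\pi_i$, and this error does not vanish with $\beta$.

## 4 Policy Evaluation

Consider MPO with the E-step constraint imposed in each state, for which Theorem 1 still holds. The usual EM argument shows that changing only the policy evaluated by the critic rules out collapse.

**Proposition 2.** *Let $q_{-1}=\pi_0$. In each state, let $q_i$ maximise $\mathbb E_qQ^{q_{i-1}}$ subject to $\mathrm{KL}(q\|\pi_i)\le\epsilon$, and suppose that $\mathrm{KL}(q_i\|\pi_{i+1})\le\mathrm{KL}(q_i\|\pi_i)$. Then $J(\pi_n)\ge J(\pi_i)-\sqrt{2\epsilon}/(1-\gamma)$ for all $n\ge i$.*

*Proof.* The distribution $q_{i-1}$ is feasible at iteration $i$, so (1) gives $J(q_i)\ge J(q_{i-1})$. By (1) and Pinsker's inequality, $|J(q_i)-J(\pi_i)|\le\sqrt{\epsilon/2}/(1-\gamma)$. ∎

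The M-step of Gaussian MPO meets the hypothesis, since restoring the old Gaussian in any one state preserves feasibility.

## 5 Conclusion

We have shown that exact MPO can follow any sufficiently slow learning curve, and that its worst sustained on-policy loss is of order $\epsilon^{3/2}$ per iteration. Tightening the KL bounds delays a collapse but does not exclude it.

These are worst-case results. The constant $c$ is small and the reward oscillates rapidly, so they do not show that the effect is common on benchmarks. The sharp rate for off-policy weights, and the dependence on $\gamma$ and $\rho_0$, remain open.

## References

- A. Abdolmaleki, J. T. Springenberg, Y. Tassa, R. Munos, N. Heess, M. Riedmiller. Maximum a posteriori policy optimisation. ICLR, 2018a. arXiv:1806.06920.
- A. Abdolmaleki et al. Relative entropy regularized policy iteration. arXiv:1812.02256, 2018b.
- D. P. Bertsekas. Approximate policy iteration: a survey and some new methods. *J. Control Theory Appl.*, 2011.
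- A. Chan, H. Silva, S. Lim, T. Kozuno, A. R. Mahmood, M. White. Greedification operators for policy optimization: investigating forward and reverse KL divergences. *JMLR*, 2022.
- P. Dayan, G. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.
- M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. ICML, 2019.
- D. Ghosh, M. C. Machado, N. Le Roux. An operator view of policy gradient methods. NeurIPS, 2020.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- R. Neal, G. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.
- A. M. Nenu et al. A survey of expectation-maximization methods for policy optimization in deep reinforcement learning. arXiv:2612.11873, 2026.
- C. Nota, P. Thomas. Is the policy gradient a gradient? AAMAS, 2020.
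- J. Schulman, S. Levine, P. Abbeel, M. Jordan, P. Moritz. Trust region policy optimization. ICML, 2015.
- P. Wagner. A reinterpretation of the policy oscillation phenomenon in approximate policy iteration. NeurIPS, 2011.
- L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 2022.

## Appendix A: Construction of Learning Curves for a Gaussian Policy

In this appendix the constants in $O(\cdot)$ and $\asymp$ depend only on $\gamma$ and $\delta$. The parameter $\kappa\in(0,\frac12]$ is taken sufficiently small in terms of these two numbers. In particular it does not depend on $\epsilon$.

### A.1 The MDP

**Scales.** Let $\xi$ be the sine of a uniform angle, and set
$$\psi(t)=\log\mathbb E e^{t\xi},\qquad k(t)=t\psi'(t)-\psi(t).$$
Then $k(t)$ is the KL divergence from the law of $\xi$ tilted by $e^{t\xi}$ to the original law. We have $k'(t)=t\psi''(t)>0$ for $t>0$, and $k(t)\to\infty$ because $\xi$ has no atom at its maximum. Define
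$$t_0=k^{-1}(\epsilon),\qquad b=\psi'(t_0),\qquad c_0=\tfrac1{250},$$
$$\tau=\gamma c_0\kappa t_0b,\qquad\lambda=\kappa^2\sqrt\epsilon,\qquad N=\lceil1/(\kappa^2\epsilon)\rceil.$$
Uniformly in $\epsilon\in(0,1]$, we have $t_0\asymp b\asymp\sqrt\epsilon$ and $\tau\asymp\kappa\epsilon$.

**Transitions.** The states are $0,\dots,4$. Let
$$(\phi_0,\dots,\phi_4)(a)=(0,\cos a,\sin a,\cos2a,\sin2a),$$
$$K(x)=e\sin x+\tfrac43e\cos x-\tfrac13e^4\cos2x.$$
The addition formulas give trigonometric polynomials $w_1,\dots,w_4$ with
$$K(a-a')=\sum_{j=1}^4w_j(a)\phi_j(a').$$
Put $w_0=-\sum_{j\ge1}w_j$. All five functions are bounded by $46$, so
$$p(j|s,a)=\tfrac15+c_0w_j(a)$$
is a transition kernel. It does not depend on $s$.

**Rewards.** Let $\mathcal H$ be the set of $\lambda$-Lipschitz functions $\mathbb R\to[\delta,1-\delta]$. For $h\in\mathcal H$, define
$$r(s,a)=h(a)+\tfrac\delta2\big[\sin Na+\kappa\phi_s(a)(b-\sin Na)\big]\in[0,1].$$

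**Averaging.** Suppose $G(a,u)$ is $O(1)$, and $O(1)$-Lipschitz in $a$, for $|u|\le1$. Let $a\sim\mathcal N(m,v)$ with $v\in[\frac12,2]$, and let $\xi$ be independent of $a$. For $j=0,1,2$,
$$\mathbb E\big[(a-m)^jG(a,\sin Na)\big]=\mathbb E\big[(a-m)^jG(a,\xi)\big]+O(\kappa^2\epsilon).\tag{4}$$
To see this, let $g(a,u)$ be $(a-m)^jG(a,u)$ times the Gaussian density, and freeze its first argument on each interval of length $2\pi/N$. The total error is at most $(4\pi/N)\int\sup_u|\partial_ag|\,da=O(1/N)$.

### A.2 One Iteration

Write $y_s=(m_s,v_s)$, and let $\mathbb E_s$ denote expectation under $\mathcal N(m_s,v_s)$. Let $D=\max_s\|y_s-y_0\|$, for a fixed norm on $\mathbb R^2$ chosen in A.3. For a function $L$, define
$$X_L(m,v)=\big(v\,\mathbb EL'(a),\ v^2\,\mathbb EL''(a)\big),\qquad a\sim\mathcal N(m,v).$$

**Lemma 1.** *Suppose $h\in\mathcal H$, $D\le1$ and all $v_s\in[\frac12,2]$. Then*
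$$(1-\gamma)V^\pi(s)=h(m_0)+O(\kappa\sqrt\epsilon).\tag{5}$$
*Moreover there is a function $L=\sum_{j=1}^4z_jw_j$, common to all states, with $z_j=\mathbb E_0\phi_j+O(D+\kappa)$, such that for any weights $\mu$ the mean and variance of $q(\cdot|s)$ are*
$$y_s^+=y_s+\tau X_L(y_s)+O(\kappa\tau).\tag{6}$$
*The M-step returns $y_s^+$.*

*Proof.* **Step 1: the critic.** By (4) and the Lipschitz bound on $h$,
$$\mathbb E_sr(s,\cdot)=h(m_0)+\tfrac\delta2\kappa b\,\mathbb E_s\phi_s+O(\kappa^2\sqrt\epsilon).$$
Each $(1-\gamma)V^\pi(s)$ is an average of these five numbers, which gives (5).

Define $z_j$ by $V^\pi(j)-V^\pi(0)=\frac\delta2\kappa b\,z_j$. Then $z_j=O(1)$ by (5), and
$$Q^\pi(s,a)=\text{const}+r(s,a)+\tfrac\delta2\gamma c_0\kappa b\,L(a),$$
with a constant independent of $s$ and $a$. Take $\mathbb E_j$ at state $j$ and subtract $\mathbb E_0$ at state $0$. This yields
$$z_j=\mathbb E_j\phi_j+\gamma c_0(\mathbb E_j-\mathbb E_0)L+O(\kappa)=\mathbb E_0\phi_j+O(D+\kappa).$$

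**Step 2: the temperature.** Put $t=\delta/(2\eta)$. Up to a factor independent of $a$, the E-step weight in state $s$ is $\exp\big(t(u+R(a,u))\big)$ at $u=\sin Na$, where
$$R(a,u)=\kappa\phi_s(a)(b-u)+\gamma c_0\kappa bL(a)+\tfrac2\delta\big(h(a)-h(m_s)\big).$$
The function $R$ is $O(1)$ and $O(1)$-Lipschitz in $a$. Also $\mathbb E_s|R(a,\xi)|=O(\kappa)$.

For a bounded variable $Y$, tilting by $e^{tY}$ has KL divergence $\int_0^t t'\operatorname{Var}_{t'}(Y)\,dt'$, where $\operatorname{Var}_{t'}$ is the variance under the tilt by $e^{t'Y}$. For $Y=\xi+R(a,\xi)$ and $t'\le2t_0$, the bounds on $R$ give $\operatorname{Var}_{t'}(Y)=\psi''(t')+O(\kappa)$. Applying (4) to $e^{tY}$ and $Ye^{tY}$, we obtain
$$\mathrm{KL}\big(q(\cdot|s)\|\pi(\cdot|s)\big)=k(t)+O(\kappa\epsilon)\qquad(0\le t\le2t_0).$$

On this range $k'(t)\asymp t$. Hence, for a suitable $C=O(1)$, the divergence in every state is below $\epsilon$ at $t=t_0(1-C\kappa)$ and above $\epsilon$ at $t=t_0(1+C\kappa)$. It increases with $t$. The E-step therefore selects $t=t_0(1+O(\kappa))$ for any weights $\mu$, and also under per-state constraints.

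**Step 3: the moments.** Averaging the weight over $\xi$ gives
$$\log\mathbb E_\xi e^{t(\xi+R(a,\xi))}=\psi\big(t-t\kappa\phi_s(a)\big)+t\kappa b\phi_s(a)+t\gamma c_0\kappa bL(a)+O(\kappa^2\epsilon|a-m_s|).$$
We have $\psi(t-t\kappa\phi_s)=\psi(t)-t\kappa\phi_s\psi'(t)+O(\kappa^2\epsilon)$ and $\psi'(t)=b+O(\kappa\sqrt\epsilon)$. The first-order terms in $\phi_s$ cancel, leaving
$$\psi(t)+\tau L(a)+O\big(\kappa\tau(1+|a-m_s|)\big).$$
This logarithm is bounded and $\tau=O(\kappa)$. The averaged weight is therefore proportional to
$$1+\tau L(a)+O\big(\kappa\tau(1+|a-m_s|)\big).$$

By (4), the mean of $q(\cdot|s)$ is $m_s+\tau\mathbb E_s[(a-m_s)L]+O(\kappa\tau)$. Its variance, and also its second moment about $m_s$, are
$$v_s+\tau\mathbb E_s\big[((a-m_s)^2-v_s)L\big]+O(\kappa\tau).$$
Gaussian integration by parts gives (6).

Moment matching is the unique unconstrained solution of the M-step. It moves each $y_s$ by $O(\tau)$, so both parts of the M-step divergence are $O(\kappa^2\epsilon^2)<\delta\epsilon^2$. Neither constraint is active. ∎

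### A.3 The Travelling Wave

**Lemma 2.** *For every $h\in\mathcal H$, the region*
$$\mathcal R=\big\{|v_0-1|\le\kappa^{1/2},\ D\le\kappa^{3/4}\big\}$$
*is invariant under Gaussian MPO. In this region $\tau/2\le m_0^+-m_0\le2\tau$.*

*Proof.* By Lemma 1, $L(a)$ equals $\mathbb E_{a'\sim\mathcal N(m_0,v_0)}K(a-a')$ up to a trigonometric polynomial of degree two with coefficients $O(D+\kappa)$. Hence
$$\mathbb E_0L^{(j)}=F_j(v_0)+O(D+\kappa),\qquad F_j(v)=\mathbb E_{x\sim\mathcal N(0,2v)}K^{(j)}(x).$$
Explicitly,
$$F_1=-F_3=e^{1-v},\qquad F_2=\tfrac43\big(e^{4(1-v)}-e^{1-v}\big),\qquad F_4=\tfrac43e^{1-v}-\tfrac{16}3e^{4(1-v)}.$$
At $v=1$ we have $(F_1,F_2,F_3,F_4)=(1,0,-1,-4)$ and $F_2'=-4$.

Put $\zeta=v_0-1$. We use $\partial_m\mathbb Eg=\mathbb Eg'$ and $\partial_v\mathbb Eg=\frac12\mathbb Eg''$. With $L$ held fixed, the Jacobian of $X_L$ at $y_0$ is $M+O(|\zeta|+D+\kappa)$, where
$$M=\begin{pmatrix}vF_2&F_1+\frac12vF_3\\ v^2F_3&2vF_2+\frac12v^2F_4\end{pmatrix}_{v=1}=\begin{pmatrix}0&\frac12\\-1&-2\end{pmatrix}.$$
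The eigenvalues of $M$ are $-1\pm1/\sqrt2$. Choose $\|\cdot\|$ to be the maximum norm in an eigenbasis. Then $\|I+\tau M\|\le1-\tau/4$ for small $\tau$.

The second derivatives of $X_L$ are $O(1)$ for $v\in[\frac12,2]$, and all states use the same $L$. So in $\mathcal R$, equation (6) gives
$$\begin{aligned}
m_0^+&=m_0+\tau\big(1+O(\kappa^{1/2})\big),\\
\zeta^+&=(1-4\tau)\zeta+O(\tau\kappa^{3/4}),\\
y_s^+-y_0^+&=(I+\tau M)(y_s-y_0)+O(\tau\kappa).
\end{aligned}$$
For small $\kappa$ the last two errors are at most $4\tau\kappa^{1/2}$ and $\tau\kappa^{3/4}/4$ respectively. Both claims follow. ∎

Taking $h$ periodic already gives perpetual oscillation from an open set of initial policies.

### A.4 Proof of Theorem 1

Since $\lambda\tau\asymp\kappa^3\epsilon^{3/2}$, we can choose $c=c(\gamma,\delta)$ with $c\,\epsilon^{3/2}\le\lambda\tau/2$ for all $\epsilon\in(0,1]$.

For $h\in\mathcal H$, run MPO from $\mathcal N(0,1)$ and let $x_i(h)$ be the mean in state $0$ at iteration $i$. By Lemma 2, $x_{i+1}(h)-x_i(h)\ge\tau/2$. Let $Th$ be the piecewise linear function through the points $(x_i(h),f_i)$, extended by the constant $f_0$ to the left of $x_0=0$. Its slopes are at most $\lambda$ in absolute value, so $T$ maps $\mathcal H$ to itself.

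Give $\mathcal H$ the topology of locally uniform convergence. It is convex, and compact by the Arzelà–Ascoli theorem. By induction on $i$, each $x_i$ is continuous in $h$. Indeed, the integrals are continuous by dominated convergence, the weights are continuous by assumption, and the temperature is the unique root of a strictly monotone continuous equation. On a bounded interval, $Th$ involves a bounded number of the $x_i$. Hence $T$ is continuous.

The Schauder–Tychonoff theorem says that a continuous self-map of a non-empty compact convex subset of a Hausdorff locally convex space has a fixed point. For a fixed point $h$ of $T$ we have $h(x_i(h))=f_i$ for all $i$. By (5),
$$|(1-\gamma)V^{\pi_i}(s)-f_i|=O(\kappa\sqrt\epsilon),$$
which is at most $\delta\sqrt\epsilon$ for small $\kappa$. ∎

### A.5 Proof of Proposition 1

Use the same MDP with $\epsilon=k(\delta/(2\alpha))\asymp\alpha^{-2}$, so that $t=t_0$ exactly. Let $h\in\mathcal H$ be periodic with range $[\delta,1-\delta]$.

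All states share one Gaussian, so $D=0$. By Lemma 1, in every state,
$$\nabla_\theta\,\mathbb E_q\log\pi_\theta=\Big(\frac{\mathbb E_q(a-m)}v,\ \frac{\mathbb E_q(a-m)^2-v}{2v^2}\Big)=\tau\Big(F_1(v),\tfrac12F_2(v)\Big)+O(\kappa\tau),$$
with $q$ held fixed. Put $\tau'=\beta\tau/(1-\gamma)\le\tau$. When $|v-1|\le\kappa^{1/2}$, update (3) gives
$$v^+-1=(1-2\tau')(v-1)+O(\kappa\tau'),\qquad\tau'/2\le m^+-m\le2\tau'.$$
Thus $v$ stays in this range and $m\to\infty$ with bounded increments. By (5), $J(\pi_i)$ comes within $O(1/\alpha)$ of both $\delta$ and $1-\delta$ infinitely often.

Finally, the performance difference identity with the regularised reward gives
$$(1-\gamma)\mathcal J_i-J(\pi_i)=\sum_sd^{q_i}(s)\,\alpha\log\mathbb E_{\pi_i(\cdot|s)}e^{A^{\pi_i}(s,a)/\alpha}.$$
By Jensen's inequality and Hoeffding's lemma, this lies between $0$ and $1/(8\alpha(1-\gamma)^2)$. The claim follows for large $\alpha$. ∎

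## Appendix B: Proof of the Bound on the Rate of Unlearning

In this appendix constants depend only on $\gamma$ and $\rho_0$. Define
$$B(\pi)=\max\Big\{\sum_sd^\pi(s)\,\mathbb E_qA^\pi\ :\ \mathrm{KL}_{d^\pi}(q\|\pi)\le\epsilon\Big\},\qquad\Psi=J+B.$$
Pinsker's inequality gives $0\le B\le C\sqrt\epsilon$. Theorem 2 therefore follows by summation once we show that every iteration $\pi\to\pi'$ satisfies
$$\Psi(\pi')\ge\Psi(\pi)-C\epsilon^{3/2}.\tag{7}$$

Let $d,Q,A$ belong to $\pi$ and $d',Q',A'$ to $\pi'$. Let $q$ and $\eta$ be the E-step distribution and temperature, and put $\bar\eta=\max(1,\eta)$. We omit the state from expressions that hold in each state. Since $d(s)\ge(1-\gamma)\rho_0$, a bound on a $d$-average of non-negative terms bounds each term up to a constant.

We use the Hellinger distance $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$, for which $H^2\le\mathrm{KL}$ and $\|p-p'\|_1\le2H$. Both $\mathrm{KL}_d(q\|\pi)$ and $\mathrm{KL}_d(q\|\pi')$ are at most $\epsilon$, so
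$$x:=\max_sH\big(\pi(\cdot|s),\pi'(\cdot|s)\big)\le C\sqrt\epsilon.$$

**Step 1: the temperature controls the advantages.** Write $p^t\propto p\,e^{tA}$ for the tilt of a policy $p$. Put $\sigma^2=\sum_sd(s)\mathbb E_\pi A^2$ and
$$G(t)=\mathrm{KL}_d(\pi^t\|\pi)=\sum_sd(s)\int_0^tu\operatorname{Var}_{\pi^u}(A)\,du.\tag{8}$$
For $0\le t\le1$, the density of $\pi^t$ relative to $\pi$ is bounded above and below. Hence $\operatorname{Var}_{\pi^t}(A)\asymp\mathbb E_\pi A^2$, and
$$\sqrt{G(t)}\asymp t\sigma,\qquad\frac{d}{dt}\sqrt{G(t)}\asymp\sigma\qquad(0<t\le1).\tag{9}$$
We have $G(1/\bar\eta)\le\epsilon$, with equality if $\eta\ge1$. Since $\sigma\le C$, it follows that
$$\sigma\le C\bar\eta\sqrt\epsilon,\qquad\bar\eta\le C/\sqrt\epsilon.\tag{10}$$

For any $p$, the identity $p-\pi=2\sqrt\pi(\sqrt p-\sqrt\pi)+(\sqrt p-\sqrt\pi)^2$ and $\mathbb E_\pi A=0$ give
$$|\mathbb E_pA|\le C\sigma H(p,\pi)+CH(p,\pi)^2.$$
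Thus
$$|\mathbb E_pA|\le C\bar\eta\sqrt\epsilon\,H(p,\pi)\qquad\text{whenever }H(p,\pi)=O(\sqrt\epsilon).\tag{11}$$
Apply this to $\nu=\mathbb E_{\pi'}A$ and use (1). The resolvent identity also gives $\|d'-d\|_1\le\frac\gamma{1-\gamma}\max_s\|\pi'-\pi\|_1$. Together,
$$\|\nu\|_\infty+\|Q'-Q\|_\infty\le C\bar\eta\sqrt\epsilon\,x,\qquad\|d'-d\|_1\le Cx.\tag{12}$$

**Step 2: the gain with critic and weights frozen.** We claim that, for a constant $\eta_0\ge2$, there is a policy $p$ with
$$\mathrm{KL}_d(p\|\pi')\le\epsilon,\qquad\sum_sd(s)\mathbb E_pA\ge B(\pi)+g,\qquad g=\begin{cases}c\,\eta x^2&\eta\ge\eta_0,\\0&\eta<\eta_0.\end{cases}\tag{13}$$
If $\eta<\eta_0$, take $p=q$. Otherwise let $t=1/\eta\le\frac12$, so that $q=\pi^t$ and $t\sigma\asymp\sqrt\epsilon$. We use two facts.

- Tilting by $u\in[0,1]$ changes Hellinger distances by at most a constant factor in either direction. On square-root densities it is multiplication by $e^{uA/2}$ followed by normalisation, and its inverse is the tilt by $-u$.
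- The standard deviation $\min_z\|(A-z)\sqrt p\|_2$ of $A$ under $p$ is $C$-Lipschitz in $\sqrt p$. Indeed, $z$ may be restricted to $|z|\le\|A\|_\infty$.

Let $\tilde G(u)=\mathrm{KL}_d((\pi')^u\|\pi')$, which has the representation (8) with $\pi'$ in place of $\pi$. The two facts and Minkowski's inequality give
$$\Big|\sqrt{\tilde G(u)}-\sqrt{G(u)}\Big|\le Cux\qquad(0\le u\le1).\tag{14}$$

By (9), $\sqrt{G(t/2)}\le(1-c)\sqrt\epsilon$ and $\sqrt{G(2t)}\ge(1+c)\sqrt\epsilon$. For $u\le2t$ the right side of (14) is at most $C\sqrt\epsilon/\eta_0$. So for large $\eta_0$ there is $t'\in[t/2,2t]$ with $\tilde G(t')=\epsilon=G(t)$. Now (9) and (14) yield
$$\sigma|t'-t|\le C\Big|\sqrt{G(t')}-\sqrt{\tilde G(t')}\Big|\le Ctx.$$

Take $p=(\pi')^{t'}$. Since $\|\partial_u\sqrt{\pi^u}\|_2=\frac12\operatorname{Var}_{\pi^u}(A)^{1/2}\le C\sigma$, we have $H(\pi^t,\pi^{t'})\le Ctx$. In a state attaining the maximum $x$,
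$$H(q,p)\ge H\big(\pi^{t'},(\pi')^{t'}\big)-H(\pi^t,\pi^{t'})\ge cx-Ctx\ge cx/2,$$
again for large $\eta_0$.

In each state $\log(p/\pi')$ equals $t'A$ up to a constant. Therefore
$$t'\sum_sd(s)(\mathbb E_pA-\mathbb E_qA)=\mathrm{KL}_d(p\|\pi')-\mathrm{KL}_d(q\|\pi')+\mathrm{KL}_d(q\|p)\ge c\,x^2.$$
Here we used $\mathrm{KL}_d(p\|\pi')=\epsilon\ge\mathrm{KL}_d(q\|\pi')$. Since $\sum_sd(s)\mathbb E_qA=B(\pi)$ and $1/t'\ge\eta/2$, this proves (13).

**Step 3: updating the critic and weights.** In each state $\mathrm{KL}(p\|\pi')\le C\epsilon$. Consequently $H(p,\pi)\le C\sqrt\epsilon$, and (11) gives $|\mathbb E_pA|\le C\bar\eta\epsilon$. By (12) and $\|p-\pi'\|_1\le C\sqrt\epsilon$,
$$\mathbb E_pA'=(\mathbb E_p-\mathbb E_{\pi'})Q'=\mathbb E_pA-\nu+O(\bar\eta\epsilon x).$$
In particular $|\mathbb E_pA'|\le C\bar\eta\epsilon$.

Also by (12), $\mathrm{KL}_{d'}(p\|\pi')\le(1+Cx)\epsilon$. By convexity of KL, the mixture $(1-u)p+u\pi'$ with $u=Cx/(1+Cx)$ is feasible in the definition of $B(\pi')$. As $\mathbb E_{\pi'}A'=0$,
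$$\begin{aligned}
B(\pi')&\ge(1-u)\sum_sd'(s)\mathbb E_pA'\\
&\ge\sum_sd(s)\mathbb E_pA-\sum_sd'(s)\nu(s)-C\bar\eta\epsilon x\\
&\ge B(\pi)+g-\big(J(\pi')-J(\pi)\big)-C\bar\eta\epsilon x,
\end{aligned}$$
where the last line uses (1) and (13). Hence
$$\Psi(\pi')-\Psi(\pi)\ge g-C\bar\eta\epsilon x.$$

If $\eta<\eta_0$, the right side is at least $-C\epsilon x\ge-C\epsilon^{3/2}$. If $\eta\ge\eta_0$, it equals $\eta(cx^2-C\epsilon x)\ge-C\eta\epsilon^2$, which is at least $-C\epsilon^{3/2}$ by (10). This proves (7), and with it Theorem 2. ∎
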